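\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\iv}[1]{\left\llbracket #1 \right\rrbracket}
\newcommand{\hull}[1]{\mathbb{B}\left(#1\right)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\AK}{\mathcal{A}_K}
\newcommand{\AKc}{\hat{A}_K}
\newcommand{\ID}{\mathcal{I}_{\Delta}}
\providecommand{\qed}{\hfill$\square$}

\title{\LARGE \bf A Short Proof of Recursive Feasibility\\
for Interval-Matrix Robust Predictive Control}
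\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof that the variable-horizon predictive controller of Quartullo, Garulli and Leomanni, for linear systems with interval matrix uncertainty and bounded disturbances, is recursively feasible under their assumption of an admissible, robustly invariant terminal set. The tube of the controller is shown to be the interval hull of a sequence of zonotopes that obeys a monotone one-step recursion. A three-line induction then replaces the explicit expansions of the original proof. The terminal set is reached in finite time for every nonnegative stage cost. The asymptotic bound is recovered for a robustly stabilizing gain, under a condition on the stage cost that the original proof uses implicitly. An example shows that this condition cannot be omitted.
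\end{abstract}

\section{Introduction}\label{sec:introduction}

A finite record of noisy data usually determines a set of models rather than a single one. A predictive controller built on such data must enforce the constraints for every model in the set, and its optimization problem must remain feasible in closed loop. When the only uncertainty is an additive disturbance, feasibility is proved by shifting the previous solution and correcting it with a linear feedback \cite{chisci}. The shifted solution is admissible because its tube lies inside the previous one, a property called shift compatibility in \cite{calafiore}. With model uncertainty the tube depends on the nominal trajectory, so the correction also changes the tube. A known remedy is to generate the tube by a monotone recursion and to prove the inclusion by induction. This is done with interval arithmetic in \cite{limon}, and with a scalar tube size in \cite{koehler21,koehler19}.

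Several data-driven schemes describe the set of models by a matrix zonotope \cite{alanwar,russo,farjadnia}. Quartullo, Garulli and Leomanni \cite{qgl} use an interval matrix instead. They enclose each term of the uncertain impulse response in a matrix zonotope, replace it offline by its interval hull, and sum the resulting terms to form a tube of boxes. Their main theorem states that a variable-horizon controller based on this tube is recursively feasible. In general, one box of the tube is not mapped into the next, so the induction mentioned above does not apply to the boxes directly. The proof in \cite{qgl}, which is the only one known to us, computes their radii through one matrix recursion. It relates this to a second recursion by expanding both into $2^j$ products, and then compares two rearranged double sums.

Here it is shown that the radii need not be computed. The tube of \cite{qgl} is \emph{exactly} the interval hull of a sequence of zonotopes in the state space, and these zonotopes do obey a monotone one-step recursion. This has two consequences: i) the inclusion between consecutive tubes follows from a three-line induction, which treats model error and disturbance together; ii) the hull is taken only at the end, so the same proof covers the smaller tube made of the zonotopes themselves. The controller, the candidate solutions and the cost decrease argument are those of \cite{qgl} (see \cite{richards} for an earlier use of the last), and the induction follows the pattern of \cite{koehler21,koehler19}. Our contribution is the description of the tube that makes this induction possible. No result of the cited works is used without proof.

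Section~\ref{sec:notation} collects three properties of the enclosure operator, and Section~\ref{sec:problem} recalls the controller. The tube recursion and the closed-loop theorems are in Section~\ref{sec:main}. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\section{Notation and preliminaries}\label{sec:notation}

Absolute values and inequalities are entrywise. Vectors are one-column matrices, and a point is identified with the set containing only that point. For sets, $\oplus$ and $\sum$ denote Minkowski sums, and products are taken element by element. An empty sum is $\{0\}$. An infinite sum consists of the sums of all convergent series having one term in each set.

For $D\geq0$, let $\iv{D}=\{M:\ |M|\leq D\}$. Since the entries of $M$ vary independently, for $D,D'\geq 0$ and any vector $\xi$,
\begin{equation}\label{eq:rules}
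\iv{D}\oplus\iv{D'}=\iv{D+D'},\qquad \iv{D}\xi=\iv{D|\xi|}.
\end{equation}
A (matrix) zonotope with center $M$ and generators $G_1,\dots,G_g$ is the set $\MM=\{M+\sum_i\beta_iG_i:\ |\beta_i|\leq1\}$. It is \emph{centered} if $M=0$. For instance, $\iv{D}$ is centered, and is generated by the matrices that retain a single entry of $D$. The interval hull and the magnitude of $\MM$ are
\begin{equation}\label{eq:hull}
\hull{\MM}=M\oplus\iv{\textstyle\sum_i|G_i|},\quad
|\MM|=|M|+\textstyle\sum_i|G_i|.
\end{equation}
They give, respectively, the range and the largest absolute value of each entry over $\MM$. Hence both depend only on the set $\MM$ and are monotone under inclusion. By \eqref{eq:rules}, $\mathbb{B}$ commutes with Minkowski sums and translations.

Fix an $n\times n$ interval matrix $C\oplus\iv{\Delta}$. The enclosure operator of \cite{qgl} (see \cite{althoff} for zonotopes of vectors) multiplies the center and the generators of $\MM$ by $C$, and appends one generator for each entry of $\Delta(|M|+\sum_i|G_i|)$. As a set, the result is
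\begin{equation}\label{eq:T}
\TT(\MM)=C\MM\oplus\iv{\Delta|\MM|}.
\end{equation}
It is centered whenever $\MM$ is, and $\TT(\{0\})=\{0\}$.

\begin{proposition}\label{prop:T}
Let $\MM,\NN$ be zonotopes, $D\geq0$ a matrix and $\xi$ a vector, of compatible sizes.
\begin{itemize}
\item[(a)] If $\MM\subseteq\NN$, then $\TT(\MM)\subseteq\TT(\NN)$.
\item[(b)] If $\NN$ is centered, then $\TT(\MM\oplus\NN)=\TT(\MM)\oplus\TT(\NN)$.
\item[(c)] $\hull{\TT^j(\iv{D})}\xi=\hull{\TT^j(\iv{D}\xi)}$ for all $j\geq0$.
\end{itemize}
\end{proposition}
\emph{Proof.} Given in Appendix A.

\section{Problem Formulation}\label{sec:problem}

\subsection{Uncertain System}

The plant has state $x(k)\in\RR^n$, input $u(k)\in\RR^m$ and dynamics
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),
\end{equation}
with $w(k)\in\WW=\iv{\overline{w}}$. Its state and input must stay in given polytopes $\XX$ and $\UU$. All that is known of the system matrices is
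$$
[A\ \ B]\in\II_S=[\hat A\ \ \hat B]\oplus\ID,\qquad \ID=\iv{\Delta_S},
$$
where $\Delta_S=[\Delta_A\ \ \Delta_B]\geq0$. In \cite{qgl}, $\II_S$ is obtained from data, either by a pseudoinverse or by set-membership identification. Here it is arbitrary, so both constructions are covered.

Given a gain $K\in\RR^{m\times n}$, set $A_K=A+BK$ and
\begin{align*}
M_K&=\begin{bmatrix}I\\K\end{bmatrix}, & \AKc&=\hat A+\hat BK,\\
\AK&=\AKc\oplus\ID M_K, & \Delta_K&=\Delta_A+\Delta_B|K|,
\end{align*}
so that $A_K\in\AK$. From now on, $\TT$ is the operator \eqref{eq:T} with $C=\AKc$ and $\Delta=\Delta_K$. For $e\in\RR^n$ one has $\Delta_S|M_Ke|\leq\Delta_K|e|$, and therefore
\begin{equation}\label{eq:point}
\AK e=\AKc e\oplus\ID M_Ke\subseteq\TT(e).
\end{equation}

\subsection{Robust Predictive Control}

A \emph{plan} consists of an integer $N\geq1$, inputs $v(0),\dots,v(N-1)$ and states $z(0),\dots,z(N)$ such that
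\begin{equation}\label{eq:nominal}
z(j+1)=\hat Az(j)+\hat Bv(j),\qquad 0\leq j<N.
\end{equation}
Write $\xi(j)=[z(j)^\top\ v(j)^\top]^\top$. The tube assigned to the plan in \cite{qgl} is, for $0\leq j\leq N$,
\begin{equation}\label{eq:tube}
\BB(j)=\sum_{i=0}^{j-1}\hull{\TT^{j-1-i}(\ID)}\xi(i)\oplus\sum_{i=0}^{j-1}\hull{\TT^i(\WW)}.
\end{equation}
Given $\gamma>0$ and a stage cost $\ell\geq0$, the controller solves at time $k$ the following problem over all plans:
\begin{subequations}\label{eq:mpc}
\begin{align}
\min\quad & J=\gamma N+\sum_{j=0}^{N-1}\ell\big(v(j)-Kz(j)\big)\notag\\
\text{s.t.}\quad & z(0)=x(k),\label{eq:init}\\
& z(j)\oplus\BB(j)\subseteq\XX,\qquad\ 0\leq j\leq N,\label{eq:state}\\
& v(j)\oplus K\BB(j)\subseteq\UU,\quad\ \, 0\leq j<N,\label{eq:input}\\
& z(N)\oplus\BB(N)\subseteq\XX_f.\label{eq:terminal}
\end{align}
\end{subequations}
It then applies the first input of an optimal plan,
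\begin{equation}\label{eq:law}
u(k)=v(0).
\end{equation}
The feedback term $K(x(k)-z(0))$ of \cite{qgl} vanishes by \eqref{eq:init}. The optimal cost is denoted by $J_k^*$. As in \cite{qgl}, statements about optimal plans presuppose that the minimum is attained when the problem is feasible.

\section{Interval-Matrix Tube and Closed-Loop Properties}\label{sec:main}

To each plan, associate the sets $\DD(j)=\ID\xi(j)\oplus\WW$ for $0\leq j<N$, and the sequence
\begin{equation}\label{eq:Z}
\ZZ(0)=\{0\},\qquad \ZZ(j+1)=\TT(\ZZ(j))\oplus\DD(j).
\end{equation}
All these sets are centered zonotopes in $\RR^n$. They describe the tube \eqref{eq:tube} exactly.

\begin{proposition}\label{prop:tube}
For every plan, $\BB(j)=\hull{\ZZ(j)}$ for $0\leq j\leq N$.
\end{proposition}
\emph{Proof.} Unrolling \eqref{eq:Z} with Proposition~\ref{prop:T}(b) gives
$$
\ZZ(j)=\sum_{i=0}^{j-1}\TT^{j-1-i}(\ID\xi(i))\oplus\sum_{i=0}^{j-1}\TT^{i}(\WW).
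$$
Apply $\mathbb{B}$ term by term. By Proposition~\ref{prop:T}(c), the result is \eqref{eq:tube}. \qed

The next three assumptions are those of \cite{qgl}.

\begin{assumption}\label{as:K}
For every $[A\ \ B]\in\II_S$, the spectral radius of $A+BK$ is less than one.
\end{assumption}

\begin{assumption}\label{as:RPI}
The terminal set satisfies $\AK\XX_f\oplus\WW\subseteq\XX_f$, $\XX_f\subseteq\XX$ and $K\XX_f\subseteq\UU$.
\end{assumption}

\begin{assumption}\label{as:start}
Some plan satisfies the constraints of \eqref{eq:mpc} at $k=0$.
\end{assumption}

A fourth one is needed only for the asymptotic behavior.

\begin{assumption}\label{as:cost}
Zero minimizes $\ell$. If it is not the only minimizer, the controller selects the plan with $N=1$ and $v(0)=Kx(k)$ whenever that plan is optimal.
\end{assumption}

Assumption~\ref{as:cost} is not listed in \cite{qgl}, but the convergence proof there uses it: inside $\XX_f$ it assigns the cost $\gamma$ to this plan and takes it to be the one applied. The assumption holds for every positive definite $\ell$, including the quadratic cost in the simulations of \cite{qgl}. Section~\ref{sec:examples} shows that the asymptotic claim is false if only $\ell\geq0$ is required.

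The first result below contains the main theorem \cite[Thm.~1]{qgl} in full. The second corresponds to \cite[Thm.~2]{qgl}, with Assumption~\ref{as:cost} made explicit and with a time bound smaller by one step.

\begin{theorem}\label{thm:RF}
Under Assumptions~\ref{as:RPI} and~\ref{as:start}, for every $[A\ \ B]\in\II_S$ and every disturbance sequence in $\WW$, problem \eqref{eq:mpc} is feasible along the closed loop \eqref{eq:sys}, \eqref{eq:law} at all times $k\geq0$, and $x(k)\in\XX$, $u(k)\in\UU$. This remains true if arbitrary feasible plans are used in \eqref{eq:law}.
\end{theorem}
\emph{Proof.} Given in Appendix B.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:RPI} and~\ref{as:start}, for every $[A\ \ B]\in\II_S$ and every disturbance sequence in $\WW$, the closed loop with optimal plans reaches $\XX_f$ within $\lfloor J_0^*/\gamma\rfloor$ steps. If Assumptions~\ref{as:K} and~\ref{as:cost} also hold, the state then stays in $\XX_f$ and converges to a subset of $\XX_\infty=\sum_{i=0}^\infty\TT^i(\WW)$.
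\end{theorem}
\emph{Proof.} Given in Appendix C.

The proof of Theorem~\ref{thm:RF} compares the zonotopes \eqref{eq:Z} of two consecutive plans before taking any hull, and $\BB(j)=\ZZ(j)$ for $j=0,1$. Thus both theorems also hold, with the same proofs, when $\BB(j)$ is replaced in \eqref{eq:mpc} by its subset $\ZZ(j)$.

\section{Examples}\label{sec:examples}

The first example shows why the recursion is written for zonotopes rather than boxes. Take the double integrator of \cite{qgl}, with $\overline{w}=[0.1\ \ 0.05]^\top$, and choose $\Delta_S=0$ and $K=[-1\ \ {-2}]$:
$$
\hat A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
\hat B=\begin{bmatrix}0\\1\end{bmatrix},\quad
\AKc=\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.
$$
Since $\AKc^2=0$, for all $j\geq2$ one has $\ZZ(j)=\AKc\WW\oplus\WW$ and $|\BB(j)|=[0.25\ \ 0.2]^\top$. However,
$$
|\TT(\BB(2))\oplus\WW|=[0.55\ \ 0.5]^\top,
$$
so one step of \eqref{eq:Z} does not map $\BB(2)$ into $\BB(3)$. The example also shows the price of the hull in \eqref{eq:input}: for $j\geq2$ the input margin is $|K\BB(j)|=0.65$, against $|K\ZZ(j)|=0.35$.

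The second example concerns Assumption~\ref{as:cost}. Let $n=m=1$, $\hat A=K=0$, $\hat B=1$, $\Delta_S=0$, $\overline{w}=0$, $\XX=\UU=\XX_f=[-1,1]$ and $x(0)=0$. Assumptions~\ref{as:K}--\ref{as:start} hold. With $\ell(c)=(c-1)^2$, the only optimal plan at each time has $N=1$ and $v(0)=1$. Hence $x(k)=1$ for all $k\geq1$, whereas $\XX_\infty=\{0\}$.

\section{Conclusions}\label{sec:conclusions}

The interval-matrix tube of \cite{qgl} has been identified with the interval hull of a one-step zonotope recursion. With an admissible, robustly invariant terminal set, recursive feasibility then follows because the enclosure operator is monotone, is additive when one summand is centered, and encloses the uncertain image of a point. It would be of interest to find enclosures with these three properties for other data-driven model sets.

\appendix

\subsection{Proof of Proposition~\ref{prop:T}}

(a) Both summands in \eqref{eq:T} are monotone in $\MM$.

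(b) The zonotope $\MM\oplus\NN$ has the center of $\MM$ and the generators of both summands. Thus $|\MM\oplus\NN|=|\MM|+|\NN|$ by \eqref{eq:hull}, and the claim follows from \eqref{eq:T} and \eqref{eq:rules}.

(c) The zonotope $\MM_j=\TT^j(\iv{D})$ is centered, and each of its generators has at most one nonzero column. Indeed, this holds for a centered interval matrix, and is preserved by Minkowski sums and by left multiplication by $C$. Such a generator satisfies $|G\xi|=|G||\xi|$, so $|\MM_j\xi|=|\MM_j||\xi|$. By \eqref{eq:rules},
\begin{align*}
\TT(\MM_j)\xi&=C\MM_j\xi\oplus\iv{\Delta|\MM_j\xi|}=\TT(\MM_j\xi),\\
\hull{\MM_j}\xi&=\iv{|\MM_j\xi|}=\hull{\MM_j\xi}.
\end{align*}
The first line gives $\MM_j\xi=\TT^j(\iv{D}\xi)$ by induction. The second is then the claim. \qed

\subsection{Proof of Theorem~\ref{thm:RF}}

Let $(N,z,v)$ be the feasible plan used at time $k$. Constraints \eqref{eq:state}--\eqref{eq:input} at $j=0$ give $x(k)\in\XX$ and $u(k)\in\UU$. By Assumption~\ref{as:start} and induction on $k$, it suffices to exhibit a feasible plan at time $k+1$. The prediction error $e_0=x(k+1)-z(1)$ satisfies
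\begin{equation}\label{eq:e0}
e_0=[A-\hat A\ \ B-\hat B]\,\xi(0)+w(k)\in\DD(0)=\ZZ(1).
\end{equation}

\textbf{Case 1 ($N>1$):} Put $e_j=\AKc^je_0$ and
\begin{equation}\label{eq:shift}
\begin{aligned}
\hat z(j)&=z(j+1)+e_j, && 0\leq j\leq N-1,\\
\hat v(j)&=v(j+1)+Ke_j, && 0\leq j\leq N-2.
\end{aligned}
\end{equation}
These sequences satisfy \eqref{eq:nominal} by linearity, so they form a plan of length $N-1$, with $\hat z(0)=x(k+1)$. Denote its sets by $\hat\DD(j)$, $\hat\ZZ(j)$ and $\hat\BB(j)$. We claim that
\begin{equation}\label{eq:nested}
e_j\oplus\hat\ZZ(j)\subseteq\ZZ(j+1),\qquad 0\leq j\leq N-1.
\end{equation}
For $j=0$ this is \eqref{eq:e0}. Suppose that it holds for some $j\leq N-2$. Since $\hat\xi(j)=M_Ke_j+\xi(j+1)$, one has $\hat\DD(j)\subseteq\ID M_Ke_j\oplus\DD(j+1)$. Therefore
\begin{align*}
e_{j+1}&\oplus\hat\ZZ(j+1)\\
&\subseteq\AKc e_j\oplus\ID M_Ke_j\oplus\TT(\hat\ZZ(j))\oplus\DD(j+1)\\
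&\subseteq\TT\big(e_j\oplus\hat\ZZ(j)\big)\oplus\DD(j+1)\\
&\subseteq\TT(\ZZ(j+1))\oplus\DD(j+1)=\ZZ(j+2).
\end{align*}
The second inclusion uses \eqref{eq:point} and Proposition~\ref{prop:T}(b). The third uses the induction hypothesis and Proposition~\ref{prop:T}(a). This proves \eqref{eq:nested}.

Taking interval hulls in \eqref{eq:nested} gives $e_j\oplus\hat\BB(j)\subseteq\BB(j+1)$, by Proposition~\ref{prop:tube}. Hence, over the ranges in \eqref{eq:shift},
\begin{align*}
\hat z(j)\oplus\hat\BB(j)&\subseteq z(j+1)\oplus\BB(j+1),\\
\hat v(j)\oplus K\hat\BB(j)&\subseteq v(j+1)\oplus K\BB(j+1).
\end{align*}
The new plan thus inherits \eqref{eq:state} and \eqref{eq:input} from the old one. It inherits \eqref{eq:terminal} by the first line with $j=N-1$.

\textbf{Case 2 ($N=1$):} By \eqref{eq:e0} and \eqref{eq:terminal}, $x(k+1)\in z(1)\oplus\BB(1)\subseteq\XX_f$. At any $x\in\XX_f$, consider the one-step plan
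\begin{equation}\label{eq:onestep}
\hat z(0)=x,\qquad \hat v(0)=Kx,\qquad \hat z(1)=\AKc x.
\end{equation}
Assumption~\ref{as:RPI} gives $x\in\XX$, $Kx\in\UU$ and
$$
\hat z(1)\oplus\hat\BB(1)=\AK x\oplus\WW\subseteq\XX_f\subseteq\XX,
$$
so this plan is feasible. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

The plan \eqref{eq:shift} satisfies $\hat v(j)-K\hat z(j)=v(j+1)-Kz(j+1)$. Its cost is therefore that of the old plan minus $\gamma+\ell(v(0)-Kz(0))$. Thus $J_{k+1}^*\leq J_k^*-\gamma$ whenever the plan used at time $k$ has $N>1$. Every cost is at least $\gamma$, so there is a first time $\bar k$ at which $N=1$, and $\gamma\leq J_0^*-\bar k\gamma$. Hence $k_f=\bar k+1\leq\lfloor J_0^*/\gamma\rfloor$, and $x(k_f)\in\XX_f$ by Case~2.

Now add Assumptions~\ref{as:K} and~\ref{as:cost}. A plan of length $N$ costs at least $N(\gamma+\ell(0))$, so \eqref{eq:onestep} is optimal at every $x\in\XX_f$. It is the only optimal plan if zero is the only minimizer of $\ell$, and otherwise it is selected by Assumption~\ref{as:cost}. Inside $\XX_f$ the closed loop is thus $x(k+1)=A_Kx(k)+w(k)$, and it stays there by Assumption~\ref{as:RPI}. Since $0\in\WW$, for all $t\geq0$,
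$$
x(k_f+t)-A_K^tx(k_f)\in\mathcal{R}=\sum_{i=0}^{\infty}A_K^i\WW.
$$
By Assumption~\ref{as:K}, $A_K^t\to0$, so the distance from the state to $\mathcal{R}$ tends to zero. Finally, \eqref{eq:point} and Proposition~\ref{prop:T}(a) give $A_K\MM\subseteq\TT(\MM)$ for every zonotope $\MM\subseteq\RR^n$. By induction $A_K^i\WW\subseteq\TT^i(\WW)$, and so $\mathcal{R}\subseteq\XX_\infty$. \qed

\end{document}
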